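# When Must a Line Search Go Uphill? Long Steps for Convex Minimax Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a search along the sequential quadratic programming (SQP) direction must be nonmonotone in order to improve on the $O(1/N)$ global rate for convex minimax problems with Lipschitz gradients. For a single smooth function the answer is no. Given the Lipschitz constant, we construct a gradient method, without momentum, in which every step passes the monotone Armijo test and the error is $O(N^{-1.119})$ at every iteration. For a maximum of functions the answer is yes, and the usual nonmonotone searches do not suffice. With bounded, uniformly positive definite matrices, every search that stays in the initial level set has worst-case error $\Omega(1/N)$, whatever its memory. Allowing one uphill step at a time restores the $O(N^{-1.119})$ rate at the remaining iterates. This last result uses plain SQP steps when the functions differ by affine terms. Otherwise it assumes that full steps are corrected exactly.

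**Key words.** Minimax problems, SQP direction, nonmonotone line search, watchdog technique, silver stepsizes.

## 1. Introduction

We are concerned with the problem

$$(P)\qquad \text{minimize } f(x)=\max_{i=1,\dots,p}f_i(x),\quad x\in\mathbb R^n,$$

where the $f_i$ are smooth. For $H$ symmetric positive definite, the SQP direction at $x$ (Han [2]) is the solution of

$$QP(x,H):\qquad \min_d\ \tfrac12\langle d,Hd\rangle+\max_i\{f_i(x)+\langle\nabla f_i(x),d\rangle\}.$$

Near a solution, a monotone search along this direction may refuse the full step (the Maratos effect). Three remedies are available: the watchdog technique [4], bending by a second order correction [5], and the nonmonotone search of Grippo, Lampariello and Lucidi [3]. Zhou and Tits [1] combined the last two for (P). They also observed that nonmonotonicity seems to help even more on minimax problems than on smooth constrained ones. Their rate analysis is local.

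It has since been found that nonmonotone steps can improve *global* rates. Let

$$\rho=1+\sqrt2,\qquad \gamma=\log_\rho2=0.7864\ldots$$

For smooth convex $f$, gradient descent with the silver stepsizes of Altschuler and Parrilo [6] has error $O(N^{-1/\gamma})$ at selected iterations; see also [7,8], and [9,10] for proximal versions. For predetermined schedules that must be accurate at every iteration, the exponent $2/(1+\gamma)=1.1195\ldots$ is attainable [11] and optimal [12]. Adaptive and random stepsizes can exceed the silver exponent [13,14]. To our knowledge, none of these methods guarantees descent, and the theory of fast monotone gradient steps has been limited to quadratics (e.g., [15]). Momentum yields $O(N^{-2})$ for (P) [16, §2.3], but it is not a search along the SQP direction.

Two questions arise. (i) Is nonmonotonicity *necessary* for a rate better than $O(1/N)$? (ii) If so, is the kind used in [1] sufficient? For convex problems we obtain the following answers.

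- For $p=1$ it is not necessary. A monotone Armijo rule attains the exponent $2/(1+\gamma)$ at every iteration (Theorem 3.7).
- For minimax problems it is necessary, and neither memory nor bending suffices. No search confined to the initial level set improves on $1/N$ when the matrices are bounded and uniformly positive definite (Theorems 4.1 and 4.2).
- A watchdog that tolerates a single uphill step attains the exponent $2/(1+\gamma)$ for every $p$ (Theorem 3.7). Full steps must be corrected exactly, unless the differences $f_i-f_j$ are affine, in which case there is no correction. The examples of Section 4 have affine differences, so the separation concerns plain SQP steps.

The algorithm is stated in Section 2 and analyzed in Section 3. Section 4 treats searches that stay in the level set, and Section 5 collects some remarks.

## 2. The Algorithm

Let $I(x)=\{i:f_i(x)=f(x)\}$ and $L(x,\lambda)=\sum_i\lambda_if_i(x)$, with $\lambda$ in the unit simplex. A *unit step* from $x$ with matrix $H$ is a move to a point $y$ such that, for some $\lambda$,

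$$H(y-x)+\nabla_xL(x,\lambda)=0,\qquad \lambda_i=0\quad\forall i\notin I(y).\tag{1}$$

Suppose that all differences $f_i-f_j$ are affine, as happens for $p=1$ and for linear minimax problems. The largest functions at $x+d$ are then those with the largest linearizations. Hence we may take $y=x+d$, where $d$ solves $QP(x,H)$, and we do so.

In general, (1) says that the correction subproblem of [1, eq. (6)] returns zero at the step $y-x$. Thus a unit step is an exactly corrected SQP step, and it involves gradients at $x$ only. One always exists: apply Kakutani's theorem to the map that sends $\lambda$ to the face of the simplex indexed by $I(x-H^{-1}\nabla_xL(x,\lambda))$.

Our long steps follow the recursive pattern of [6,7,8]. The new element is the backtracking. A refused step is replaced by a whole cycle of smaller steps with the same total length.

**Algorithm LLS.**

*Parameters.* $\alpha\in(0,\frac12)$; a choice of the *monotone test* or the *watchdog test*.

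*Data.* $x_0\in\mathbb R^n$; a Lipschitz constant $\sigma>0$ for the gradients $\nabla f_i$.

*Cycle(0)* is a unit step with $H=\rho\sigma I$. *Cycle(1)* is a unit step with $H=\sigma I$. For $j\ge2$, *Cycle(j)* consists of the following steps.

*Step 1.* Run Cycle$(j-1)$. Let $x$ be the point reached.

*Step 2. Long step.*

i. Set $H=\rho\sigma I$ and $t=\rho^{j-2}$. Compute $d$ from $QP(x,H)$ and set $z=x+td$.

ii. For the monotone test, set $\hat z=z$. For the watchdog test, let $\hat z$ be the result of a unit step from $z$ with matrix $\sigma I$.

iii. If
$$f(\hat z)\le f(x)-\alpha t\langle d,Hd\rangle,\tag{2}$$
move to $z$ (*acceptance*). Otherwise run Cycle$(j-2)$ from $x$ (*rejection*).

*Step 3.* Run Cycle$(j-1)$. After acceptance by the watchdog test, its first unit step is the step to $\hat z$.

The algorithm runs Cycle(1) from $x_0$, and then Steps 2 and 3 for $j=2,3,\dots$ □

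Thus Cycle$(j)$ is an initial part of the run for every $j\ge1$. We write $x_k$ for the iterates and $y_N$ for the iterate produced by the $N$th unit step. Unit steps computed in failed tests are not counted.

**Remark 2.1.** At most one long step is tried between $y_N$ and $y_{N+1}$. Hence at most one iterate lies between them, and reaching $y_N$ requires gradients at no more than $3N$ points.

## 3. Convergence analysis

We assume the following throughout this section.

**A1.** The $f_i$ are convex, with $\sigma$-Lipschitz gradients.

**A2.** (P) has a solution $x^*$.

Let $f^*=f(x^*)$ and $R=\|x_0-x^*\|$. Dividing $f$ and the matrices by $\rho\sigma$ does not change the iterates. Except in the statements of Theorem 3.7 and Corollary 3.8, we therefore take $\rho\sigma=1$. Define

$$q(x)=\min\{\|g\|^2:g\in\partial f(x)\}.$$

The *length* of Cycle$(j)$ is $T=\rho^j$. To a cycle leading from $u$ to $y$ we attach the numbers

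$$S=\inf_w\big\{\|u-w\|^2-\|y-w\|^2+2T(f(w)-f(y))\big\},\tag{3}$$

$$Z_1=q(u)-q(y),\qquad Z_2=S/T^2-q(y).$$

Put $\delta=f(u)-f(y)$ and $D=\|u-y\|$. The choices $w=u$ and $w=y$ give $S\le2T\delta-D^2$ and $S\le D^2$. Convexity gives $\delta\le\sqrt{q(u)}\,D$. Consequently

$$S\le2T\delta-D^2,\qquad S\le T\delta,\qquad Z_2\le Z_1.\tag{4}$$

### 3.1. Global convergence

We show that $Z_2\ge0$ for every cycle. This invariant is a nonsmooth counterpart of the "s-composability" of Grimmer, Shu and Wang [7], and an accepted long step corresponds to their join operation.

**Lemma 3.1.** Cycle(0) and Cycle(1) satisfy $Z_2\ge0$.

*Proof.* Let $F=L(\cdot,\lambda)$, with $\lambda$ as in (1), and let $g=\nabla F(u)$, $g'=\nabla F(y)$. Then $y=u-Tg$, $F\le f$, $F(y)=f(y)$ and $g'\in\partial f(y)$. Since $F$ is convex with $(1/T)$-Lipschitz gradient,

$$F(u)\ge F(y)+\langle g',u-y\rangle+\tfrac T2\|g-g'\|^2=f(y)+\tfrac T2(\|g\|^2+\|g'\|^2).$$

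For any $w$ we have $f(w)\ge F(u)+\langle g,w-u\rangle$ and

$$\|u-w\|^2-\|y-w\|^2=2T\langle g,u-w\rangle-T^2\|g\|^2.$$

Substitution in (3) yields $S\ge T^2\|g'\|^2\ge T^2q(y)$. □

**Lemma 3.2.** Let $d$ solve $QP(x,I)$, let $t\ge1$ and let $z=x+td$. Then $\|d\|^2\le q(x)$ and, for all $w$,

$$\|z-w\|^2\le\|x-w\|^2+2t(f(w)-f(x))+t^2q(x).\tag{5}$$

*Proof.* Let $m\le f$ be the maximum of the linearizations of the $f_i$ at $x$. Let $\hat g$ be the shortest vector in $\partial f(x)=\partial m(x)$. By optimality, $g=-d$ lies in $\partial m(x+d)$. With $c=\langle\hat g-g,g\rangle$, it follows that

$$f(w)\ge m(x+d)+\langle g,w-x-d\rangle\ge f(x)+\langle g,w-x\rangle-c.$$

Taking $w=x$ shows that $c\ge0$. Moreover $\|g\|^2+2c\le\|\hat g\|^2=q(x)$, which proves the first claim. Finally,

$$\|z-w\|^2-\|x-w\|^2=2t\langle g,w-x\rangle+t^2\|g\|^2\le2t(f(w)-f(x))+t^2(2c+\|g\|^2).\qquad\square$$

In a cycle with $j\ge2$, we denote by $A$ and $B$ the cycles run in Steps 1 and 3, and by $E$ the cycle run in case of rejection.

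**Proposition 3.3.** The following hold regardless of how the decisions in Step 2 iii are made. Every cycle has $Z_1\ge Z_2\ge0$. In case of acceptance,

$$Z_1\ge Z_1^A+Z_2^B,\qquad Z_2\ge\rho^{-2}Z_2^A+Z_2^B.\tag{6}$$

In case of rejection,

$$Z_1=Z_1^A+Z_1^E+Z_1^B,\qquad Z_2\ge\rho^{-2}\big(Z_2^A+Z_1^E+2Z_1^B\big).\tag{7}$$

*Proof.* We use induction on $j$. By Lemma 3.1 and (4), it suffices to prove (6) and (7), assuming that $Z_2\ge0$ for the subcycles. Let $a=T/\rho$ and $t=a/\rho$, so that $T=2a+t$. Let $A$ end at $x$ and $B$ at $y$.

Suppose first that the long step is accepted. Put $\Gamma=S^B-t^2q(x)$. By (3) for $B$ and (5), for all $w$,

$$\Gamma\le\|x-w\|^2-\|y-w\|^2+2t(f(w)-f(x))+2a(f(w)-f(y)).\tag{8}$$

Now write $\delta=f(x)-f(y)$ and $D=\|x-y\|$. The choices $w=x$ and $w=y$ give

$$\Gamma\le2a\delta-D^2,\qquad\Gamma\le D^2-2t\delta.\tag{9}$$

Hence $\Gamma\le(a-t)\delta$. Add (8) to the inequality that (3) gives for $A$. Since $(a+t)/(a-t)=\rho$, we get

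$$S\ge S^A+\Gamma+2(a+t)\delta\ge S^A+\rho^2\Gamma=a^2Z_2^A+\rho^2S^B.$$

This is the second inequality in (6). Next, add the inequalities (9) with weights $a$ and $t$, and use $\delta\le\sqrt{q(x)}\,D$:

$$(a+t)\Gamma\le(a-t)\big(2(a+t)\delta-D^2\big)\le(a-t)(a+t)^2q(x).$$

Thus $S^B\le a^2q(x)$, that is, $Z_2^B\le q(x)-q(y)$. This gives the first inequality in (6).

Suppose now that the long step is rejected, and let $E$ end at $x'$. The first relation in (7) is immediate. Adding the inequalities (3) for $A$, $E$ and $B$ gives

$$S\ge S^A+S^E+S^B+2a(f(x)-f(x'))+2(a+t)(f(x')-f(y)).$$

By induction, $S^E\ge t^2q(x')$ and $S^B\ge a^2q(y)$. By (4), therefore, $f(x)-f(x')\ge tq(x')$ and $f(x')-f(y)\ge aq(y)$. It follows that

$$S-T^2q(y)\ge a^2Z_2^A+a^2\big(q(x)-q(x')\big)+(a+t)^2\big(q(x')-q(y)\big).$$

Since $(a+t)^2=2a^2$, this completes the proof of (7). □

**Proposition 3.4.** Regardless of the decisions in Step 2 iii, a cycle from $u$ to $y$ satisfies

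$$\|y-x^*\|^2+2T(f(y)-f^*)+S\le\|u-x^*\|^2,\tag{10}$$

and all its iterates lie within distance $\|u-x^*\|$ of $x^*$.

*Proof.* Inequality (10) follows from (3) with $w=x^*$. Since $S\ge0$, the second claim follows by induction once it is checked at the point $z$ of Step 2. By (5), and by (10) applied to $A$,

$$\|z-x^*\|^2\le\|x-x^*\|^2+t^2q(x)\le\|x-x^*\|^2+S^A\le\|u-x^*\|^2.\qquad\square$$

### 3.2. Rate of convergence

By (10), the error after an initial cycle of length $T$ is at most $R^2/(2T)$. Such a cycle has at most $T^\gamma$ unit steps if nothing is rejected, but of the order of $T$ if everything is. The next lemma shows that each rejection forces $q$ to drop. It is the only place where the analysis distinguishes $p=1$ from $p>1$.

**Lemma 3.5.** Suppose that the watchdog test is used or that $p=1$. If (2) fails at $x$, then $Z_1^E\ge q(x)/(11t)$.

*Proof.* Let $E$ end at $x'$, and write $Z=Z_1^E=q(x)-q(x')$. Inequality (5) with $w=x'$, together with the first inequality in (4) for $E$, gives

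$$\|z-x'\|^2\le t^2q(x)-S^E\le t^2Z.$$

For the watchdog test, Lemma 3.1 applied to the step from $z$ to $\hat z$ gives $f(\hat z)\le f(x')+\|z-x'\|^2/(2\rho)$. For the monotone test with $p=1$, smoothness gives

$$f(\hat z)\le f(x')+\sqrt{q(x')}\,\|z-x'\|+\|z-x'\|^2/(2\rho).$$

In both cases $f(\hat z)\le f(x')+\frac14q(x')+2t^2Z$. Also $f(x')\le f(x)-tq(x')$, by (4) and Proposition 3.3.

Since (2) fails and $\|d\|^2\le q(x)$, we have $f(\hat z)>f(x)-\frac t2(q(x')+Z)$. Therefore

$$(2t^2+\tfrac t2)Z>(\tfrac t2-\tfrac14)q(x').$$

As $t\ge1$, this gives $10tZ\ge q(x')=q(x)-Z$, and the claim follows. □

These drops cannot simply be summed, because an accepted long step may increase $q$. We bound the work in terms of $Z_1$ and $Z_2$ simultaneously. Let $\beta=(1-\gamma)/2$.

**Proposition 3.6.** There is an absolute constant $C_0$ with the following property. Let $G>0$. Suppose that every rejection within a cycle, at any depth, satisfies $Z_1^E\ge G^2/(11t)$. Then the number $U$ of unit steps in the cycle satisfies

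$$U\le T^\gamma\big(1+2C_0(TZ_2/G^2)^\beta\big).$$

*Proof.* Let $b_1=1$ and $b_2=7/5$. For a cycle and $i=1,2$, put

$$Y_i=TZ_i/G^2,\qquad\Phi_i=(b_iT)^{1-\beta}(Z_i/G^2)^\beta.$$

Since $\gamma=1-2\beta$, we have $T^\gamma Y_i^\beta\le\Phi_i\le2T^\gamma Y_i^\beta$.

Each of the four relations in (6) and (7) has the form $Z_i\ge\sum_\nu\omega_\nu Z^\nu_{i_\nu}$, where $\nu$ runs over the subcycles. With $e=\beta/(1-\beta)<0.12$, Hölder's inequality gives

$$\sum_\nu\Phi^\nu_{i_\nu}\le r^{1-\beta}\Phi_i,\qquad r=\sum_\nu\frac{b_{i_\nu}T^\nu}{b_iT}\,\omega_\nu^{-e},\tag{11}$$

where $T^\nu$ is the length of subcycle $\nu$. The four values of $r$ are as follows.

| Case | $r$ |
|---|---|
| acceptance, $i=1$ | $12/(5\rho)<1$ |
| acceptance, $i=2$ | $\rho^{2e-1}+\rho^{-1}<0.93$ |
| rejection, $i=1$ | $2\rho^{-1}+\rho^{-2}=1$ |
| rejection, $i=2$ | $\rho^{2e-1}+\frac57\big(\rho^{2e-2}+2^{-e}\rho^{2e-1}\big)<0.5118+\frac57(0.2120+0.4710)<1$ |

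Hence there is an absolute constant $\theta\in(0,1)$ that can replace $r^{1-\beta}$ in (11) in case of acceptance. The same is true in case of rejection, provided at least one subcycle is omitted from the sum. Define $c$ and $C_0$ by

$$9c^\beta=(1-\theta)11^{-\beta},\qquad(1-\theta)C_0c^\beta=1.$$

We prove by induction on $j$ that, for $i=1,2$,

$$U\le T^\gamma+C_0\Phi_i,\qquad\text{and}\qquad U\le C_0\Phi_i\ \text{ if }\ Y_i\ge c.\tag{12}$$

Note that $Y_i\ge c$ implies $T^\gamma\le(1-\theta)C_0\Phi_i$. This settles $j=0,1$, where $U=1\le T^\gamma$. It also settles the case of acceptance, since then

$$U\le2(T/\rho)^\gamma+\theta C_0\Phi_i=T^\gamma+\theta C_0\Phi_i.$$

In case of rejection, (7) and the hypothesis give $Y_i\ge1/11$. If all three subcycles have $Y^\nu_{i_\nu}\ge c$, then (11) gives $U\le C_0\Phi_i$. Otherwise, each subcycle with $Y^\nu_{i_\nu}<c$ has at most $T^\gamma(1+2C_0c^\beta)\le3C_0c^\beta T^\gamma$ unit steps. Omitting these subcycles from (11), we obtain

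$$U\le\theta C_0\Phi_i+9C_0c^\beta T^\gamma\le\theta C_0\Phi_i+(1-\theta)C_0T^\gamma Y_i^\beta\le C_0\Phi_i.$$

This proves (12). The case $i=2$ gives the result. □

**Theorem 3.7.** Suppose that A1 and A2 hold, and that the watchdog test is used or $p=1$. Then $f(y_N)$ is nonincreasing and, for an absolute constant $C$,

$$f(y_N)-f^*\le C\sigma R^2N^{-2/(1+\gamma)}\qquad\forall N\ge1.\tag{13}$$

If $p=1$ and the monotone test is used, every step has the form $x_{k+1}=x_k-h_k\nabla f(x_k)$ with $h_k>0$ and

$$f(x_{k+1})\le f(x_k)-\alpha h_k\|\nabla f(x_k)\|^2.$$

In that case $f(x_k)-f^*\le3C\sigma R^2k^{-2/(1+\gamma)}$ for all $k\ge1$.

*Proof.* By Lemma 3.1 and (4), a unit step from $u$ to $y$ decreases $f$ by at least $\frac12\langle y-u,H(y-u)\rangle$. Together with (2), this proves the descent statements.

Let $0<\epsilon\le R^2/(2\rho)$. Let $T=\rho^j$ be the least power of $\rho$ with $T\ge R^2/(2\epsilon)$. Run Cycle$(j)$ from $x_0$ with one modification: once some $y_N$ satisfies $f(y_N)-f^*\le\epsilon$, accept all later long steps. By (10), such a $y_N$ occurs within this cycle. Up to the first one, the modified run agrees with the true run.

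Every rejection in the modified run occurs at a point $x$ where (2) fails and $f(x)-f^*>\epsilon$. Proposition 3.4 gives $\|x-x^*\|\le R$, so $q(x)\ge(\epsilon/R)^2$ by convexity. By Lemma 3.5, Proposition 3.6 applies with $G=\epsilon/R$.

From (10), $Z_2\le R^2/T^2$, and hence $TZ_2/G^2\le4T$. The number of unit steps needed to reach accuracy $\epsilon$ is therefore at most

$$T^\gamma\big(1+2C_0(4T)^\beta\big)\le C_1(R^2/\epsilon)^{(1+\gamma)/2},$$

with $C_1$ absolute.

Now fix $N$ with $f(y_N)>f^*$. Since $f(y_N)-f^*\le f(y_1)-f^*\le R^2/(2\rho)$, we may let $\epsilon$ increase to $f(y_N)-f^*$. Undoing the normalization gives (13). The last claim follows from $f(x_k)\le f(y_{\lceil k/2\rceil})$. □

**Corollary 3.8.** In the setting of Theorem 3.7, suppose also that $f(x)-f^*\ge\mu\,\mathrm{dist}(x,\arg\min f)^2$ whenever $f(x)\le f(x_0)$, where $\mu>0$. Restart the algorithm every $\lceil(2C\sigma/\mu)^{(1+\gamma)/2}\rceil$ unit steps. Then the descent properties are retained, and the error is reduced by a factor $\epsilon\le\frac12$ in $O((1+\sigma/\mu)^{0.894}\log(1/\epsilon))$ steps.

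*Proof.* Apply (13) with $x^*$ the solution nearest to the restart point. Each run halves the error. □

## 4. Alternative line search rules

We now consider arbitrary sequences of the form

$$x_{k+1}=x_k+t_kd_k,\qquad t_k\ge0,\qquad d_k\text{ solves }QP(x_k,H_k),\tag{14}$$

under the assumption on the matrices made in [1].

**A3.** $\sigma_1I\preceq H_k\preceq\sigma_2I$ for all $k$, where $0<\sigma_1\le\sigma_2$.

Call such a sequence *confined* if it stays in $\Omega=\{x:f(x)\le f(x_0)\}$. Monotone searches, including exact ones, produce confined sequences. So does the averaged rule of [17], and so does the rule of [1,3],

$$f(x_{k+1})\le\max_{0\le\ell\le M}f(x_{k-\ell})-\alpha t_k\langle d_k,H_kd_k\rangle,$$

for any memory $M$ and any trial steps, however long.

In the examples below the $f_i$ differ by affine terms. The second order correction is then zero, so the arc search of [1] is covered as well. Both $t_k$ and $H_k$ may be chosen with full knowledge of the problem.

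**Theorem 4.1.** Given $\sigma_1$, $\sigma_2$ and $N\ge1$, there are finitely many affine functions $f_i$ on $\mathbb R^2$ and a point $x_0$, with $\Omega$ compact, such that every confined sequence (14) obeying A3 satisfies

$$f(x_k)-f^*\ge\frac{\sigma_1\|x_0-x^*\|^2}{100N}>0,\qquad k=0,\dots,N,\tag{15}$$

where $x^*$ is a solution of (P).

*Proof.* By scaling, take $\sigma_1=1$, and write $\kappa=\sigma_2$. Let $\mu=1/(12N)$ and $\epsilon=1/(32\kappa)$. Choose $K\ge2$ and a positive multiple $J$ of 4 so large that

$$\frac1{K-1}+\frac1{4J^2}\le\Big(\frac\mu{16\kappa}\Big)^2.\tag{16}$$

Let $\varphi$ be the maximum of the tangents to $\frac12\mu u^2$ at the points $i/J$, $|i|\le J$. It is nonnegative and $\mu$-Lipschitz, and $0\le\frac12\mu u^2-\varphi(u)\le\mu/(8J^2)$ on $[-1,1]$. Writing $x=(u,\epsilon w)$, define

$$f(x)=w+K\max\{0,\varphi(u)-w\}=\varphi(u)+\max\{w-\varphi(u),\,(K-1)(\varphi(u)-w)\}.$$

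This is a maximum of affine functions, with $x^*=0$ and $f^*=0$. Take $x_0=(1,\epsilon\mu/2)$. On $\Omega$,

$$|u|\le1,\qquad|w|\le\frac\mu2,\qquad\varphi(u)-w\le\frac{\mu}{2(K-1)}.\tag{17}$$

Let $x\in\Omega$ have $u\ge\frac12$, and let $d=(d_u,\epsilon d_w)$ solve $QP(x,H)$, with $H$ as in A3. Since the $f_i$ are affine, $d$ minimizes $f(x+d)+\frac12\langle d,Hd\rangle$. In particular $x+d\in\Omega$, so $|d_w|\le\mu$. Comparison with the point $(u,\epsilon\varphi(u))$ gives

$$\varphi(u)-\mu\|d\|+\tfrac12\|d\|^2\le\varphi(u)+\tfrac12\kappa\epsilon^2\mu^2.$$

Thus $\|d\|\le3\mu\le\frac14$. Optimality also gives

$$-Hd=\big(\xi\varphi',\,(1-\xi)/\epsilon\big),\qquad\varphi'\in\partial\varphi(u+d_u),\quad0\le\xi\le K,$$

with $\xi=0$ if $w+d_w>\varphi(u+d_u)$. Since $|1-\xi|\le3\epsilon\kappa\mu\le\frac12$, we have $\xi\ge\frac12$. Therefore

$$w+d_w\le\varphi(u+d_u).\tag{18}$$

Moreover $\varphi'\ge\mu/4$, because $u+d_u\ge\frac14$. Hence $\kappa\|d\|\ge\mu/8$, and $|d_u|\ge\|d\|-\epsilon\mu\ge\mu/(16\kappa)$.

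Suppose that $x+td\in\Omega$ with $t>1$. Let $\psi(\tau)=\frac12\mu(u+\tau d_u)^2-(w+\tau d_w)$. By (17) and (18),

$$0\le\psi(1)=(1-\tfrac1t)\psi(0)+\tfrac1t\psi(t)-\tfrac\mu2(t-1)d_u^2\le\frac\mu2\Big(\frac1{K-1}+\frac1{4J^2}-(t-1)d_u^2\Big).$$

By (16), $t\le2$. So, as long as $u\ge\frac12$, a step of a confined sequence changes $u$ by at most $6\mu=1/(2N)$. For $k\le N$ it follows that $u_k\ge\frac12$, and hence $f(x_k)\ge\varphi(\frac12)=1/(96N)$. Since $\|x_0\|^2<100/96$, (15) holds. □

The order $1/N$ is sharp, since it is attained by the monotone iteration with $t_k=1$ and $H_k=\sigma I$ (see, e.g., [18]). In the example above, $p$ grows with $N$. For scalar matrices, such as those of Algorithm LLS, this growth is not needed.

**Theorem 4.2.** If the $H_k$ are multiples of the identity, the conclusion of Theorem 4.1 also holds for a problem on $\mathbb R^3$ with $p=\lceil160\sigma_2/\sigma_1\rceil+1$ convex functions that have $\sigma_1$-Lipschitz gradients and affine differences.

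The proof is given in the Appendix. With $\sigma_1=\sigma$ and $\sigma_2=\rho\sigma$, Theorems 3.7 and 4.2 separate the watchdog test from all confined searches on a class of problems with $n$ and $p$ fixed.

## 5. Concluding remarks

Memory, bending and the watchdog all serve to remove the local Maratos effect, but globally they are not interchangeable. On convex minimax problems, under A3, only the watchdog among the three permits a worst-case rate better than $1/N$. One uphill step at a time is enough, and for smooth functions none is needed.

Three limitations should be noted. First, when the differences $f_i-f_j$ are not affine, Theorem 3.7 assumes that (1) is solved exactly. We have not bounded the number of function evaluations this takes, and we do not know whether a single correction, as in [1], would do. Second, the exponent $2/(1+\gamma)$ need not be optimal among monotone rules, since the lower bound of [12] concerns predetermined schedules. Third, the constant $C$ produced by the proof is large, and we make no claim about practical efficiency.

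## Appendix. Proof of Theorem 4.2

Take $\sigma_1=1$, $\kappa=\sigma_2$ and $H_k=\kappa_kI$. Let

$$m=\lceil160\kappa\rceil,\qquad \mu=\frac1{3N},\qquad \epsilon=\frac{\mu^3}2.$$

Put $\nu(\theta)=(\cos\theta,\sin\theta)$, $\nu_i=\nu(2\pi i/m)$ and $\chi(v)=\sqrt{1+\|v\|^2}$. For $x=(u,v)\in\mathbb R\times\mathbb R^2$, let $f$ be the maximum of

$$f_0(x)=\tfrac12\mu u^2+\tfrac12\chi\big(v-\epsilon\nu(u/\mu)\big),\qquad f_i(x)=f_0(x)+K(\langle\nu_i,v\rangle-\eta),\quad i=1,\dots,m.$$

Here $\eta>0$ will be chosen small, and then $K$ large. Take $x_0=(1,0)$.

The Hessian of $f_0$ is a sum of two matrices. One is positive semidefinite, with norm at most $\frac12(1+\epsilon^2/\mu^2)$. The other has a single nonzero entry, on the diagonal, lying in $[\frac34\mu,\frac54\mu]$. Hence the $f_i$ are convex with 1-Lipschitz gradients. The set $\Omega$ is compact because $f_0$ is coercive.

Let $s_i(v)=1-\langle\nu_i,v\rangle/\eta$, and let $\Pi=\{v:s_i(v)\ge0\ \forall i\}$, a regular $m$-gon. Choose $c\in(0,1]$, depending only on $m$, such that $s_i\ge c$ at every vertex not on edge $i$. On $\Omega$ we have $K(\langle\nu_i,v\rangle-\eta)\le1$. For $K$ large, therefore,

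$$\|v\|\le2\eta,\qquad-c^2/48\le s_i(v)\le3\qquad\text{on }\Omega.\tag{A.1}$$

*The direction.* Let $x_k\in\Omega$ have $u_k\in[\frac12,1]$, and call $\theta_k=u_k/\mu$ its phase. The quadratic program separates in $u$ and $v$. Since $|\partial_uf_0-\mu u|\le\mu/4$,

$$\frac{t_k}{4\kappa}\le\theta_k-\theta_{k+1}\le\frac{5t_k}4.\tag{A.2}$$

For $K$ large the penalty is exact. The $v$-component $v_k^+$ of $x_k+d_k$ is then the projection on $\Pi$ of $\hat v_k=v_k-\nabla_vf_0(x_k)/\kappa_k$. We have

$$\hat v_k-v_k^+=\xi\epsilon\nu(\theta_k)+O(\eta),\qquad \xi\ge1/(4\kappa).$$

For $\eta$ small, this normal vector is nonzero and makes an angle less than $\pi/m$ with $\nu(\theta_k)$. So $v_k^+$ lies on the boundary of $\Pi$. If edge $i$ meets the smallest face containing $v_k^+$, then $\nu_i$ makes an angle at most $2\pi/m$ with this normal vector.

Let $W_i$ be the set of phases within $3\pi/m$ of $2\pi i/m$, modulo $2\pi$. We have shown the following.

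(a) $s_i(v_k^+)=0$ for some $i$ with $\theta_k\in W_i$.

(b) $s_i(v_k^+)\ge0$ for all $i$, and $s_i(v_k^+)\ge c$ if $\theta_k\notin W_i$.

*The steps.* We show by induction that $t_k\le1+c/6$ for $k<N$. By (A.2), each such step lowers $u$ by at most $1/(2N)$, so that $u_k\in[\frac12,1]$. Take $i$ as in (a) at iteration $k$, and write $r_j=s_i(v_j)$. Then

$$r_{j+1}=(1-t_j)r_j+t_js_i(v_j^+).$$

If $j<k$ and $\theta_j\notin W_i$, then

$$(c/2-r_{j+1})_+\le e^{-t_j}(c/2-r_j)_+.\tag{A.3}$$

For $t_j\le1$ this follows from (b). For $1<t_j\le1+c/6$, (b) and (A.1) give $r_{j+1}\ge c-3(t_j-1)\ge c/2$.

Let $k_1$ be the first index whose phase lies in the same component of $W_i$ as $\theta_k$. Let $k_0\le k_1$ be the least index such that $\theta_j\notin W_i$ for $k_0\le j<k_1$.

- If $k_0=0$, then $r_0=1$ and (A.3) give $r_{k_1}\ge c/2$.
- If $k_0>0$, then $\theta_{k_0-1}$ lies in another component of $W_i$, so $\theta_{k_0-1}-\theta_{k_1}\ge6$. By (A.2), $\sum_{k_0\le j<k_1}t_j\ge3$. Then (A.1) and (A.3) give $r_{k_1}\ge c/2-ce^{-3}\ge c/4$.

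A component of $W_i$ has length $6\pi/m\le1/(8\kappa)$. Thus $\sum_{k_1\le j<k}t_j\le\frac12$ by (A.2), and (b) gives $r_k\ge r_{k_1}/2\ge c/8$. Finally, (a) and (A.1) give $(1-t_k)r_k\ge-c^2/48$. Hence $t_k\le1+c/6$, which completes the induction.

*The error.* For $k\le N$ we now have $u_k\ge\frac12$, so $f(x_k)\ge\frac12+\mu/8$. On the other hand, $f^*\le f(0)\le\frac12+\epsilon^2/4$. The error is therefore at least $\mu/10=1/(30N)$. Any solution satisfies $\mu u^2\le\epsilon^2/2$ and $\|v\|\le2\eta$, so $0<\|x_0-x^*\|^2\le2$. This proves (15). □
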